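# Duality without Evaluation: A Cube-Root Law for Constrained Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained convex Markov decision process (C²MDP) asks for a policy whose embedding minimizes a convex objective under a convex constraint. Li et al. (2023) reduce this problem by duality to a sequence of linear costs, but their guarantee needs a model that is accurate in total variation. We determine what survives when accuracy is assumed only for the linear costs and candidate policies cannot be tried out. Suppose the optimal action-value functions of all linear costs are known with Bellman error $\epsilon$. For a $k$-dimensional embedding and a fixed horizon, the best possible bound on suboptimality and constraint violation is

$$\Theta\big(\min\{k^{1/4}\epsilon^{1/2},\ \epsilon^{1/3}\}\big).$$

The lower bound holds in rank-two MDPs with a bounded Slater constant, even with any given number of logged transitions of constant concentrability. Mixtures of greedy policies, which primal-dual methods return, lose $\epsilon^{1/3}$ already with one linear constraint, where the optimal rate is $\epsilon^{1/2}$. The upper bounds yield an offline algorithm with statistical error $n^{-1/2}$ that needs neither Slater's condition nor an assumption on policy evaluation.

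## 1 Introduction

Many tasks in reinforcement learning (RL) cannot be described by one cost. An agent may have to respect a budget, balance several objectives, or imitate an expert. Li et al. (2023) treat these tasks together as a C²MDP, in which the objective and the constraint are convex functions of an embedding of the visitation measure. Their algorithm, VPDPO, applies Lagrangian and Fenchel duality to obtain linear costs. They give $\tilde O(\sqrt T)$ bounds on regret and violation for kernelized nonlinear regulators and low-rank MDPs.

VPDPO uses its model twice in each round. It plans for the current linear cost, and it then computes the embedding of the planned policy. The second use is why the model must be accurate for more than optimal values. Li et al. trace part of their dependence on the dimension to likelihood estimation, and they cite value-targeted regression among the scalar techniques that duality makes available. A natural improvement would be to assume only what scalar RL needs, namely accurate optimal values for the linear costs.

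This is possible if every planned policy can be tested in the environment (Miryoosefi and Jin, 2022). When the agent must rely on a fitted model or on logged data, there are three obstacles.

(i) An embedding is a gradient of the optimal value with respect to the cost. Close values need not have close gradients.

(ii) Dual iterates approach costs at which many policies tie, and there the greedy policy is least stable.

(iii) Differentiating an estimated value function magnifies its statistical error.

These obstacles lead to our question:

> *How accurately can a C²MDP be solved from accurate solutions to all of its linear costs?*

We answer it up to constants for every fixed horizon $H\ge3$.

- Obstacle (i) cannot be avoided. Bellman error $\epsilon$ forces an error of order $\min\{k^{1/4}\epsilon^{1/2},\epsilon^{1/3}\}$ on every learner (Theorem 9). For a single linear cost, the same information gives error $2\epsilon$.
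- Obstacle (ii) separates primal-dual methods from optimal ones. Mixtures of greedy policies lose $\epsilon^{1/3}$ even for $k=2$ (Theorem 10). A suitable mixture attains $\epsilon^{1/3}$ for all dimensions and horizons, and a policy with memory attains $(Hk)^{1/4}\epsilon^{1/2}$ (Theorem 11).
- Obstacle (iii) can be removed. Fitting difference quotients of the value function keeps the statistical error at $n^{-1/2}$ (Theorem 12).

The lower bounds do not apply to learners that test their policies, and they do not contradict the results of Li et al. They show how far the accuracy required of the model can be relaxed.

### 1.1 Related Works

**Convex and constrained MDPs.** Reductions to linear costs go back to Abbeel and Ng (2004) and are unified by Zahavy et al. (2021). They measure the embedding of each iterate. The closest result is that of Miryoosefi and Jin (2022), who turn an $\epsilon$-accurate solver for all linear costs into an $O(\epsilon)$-accurate constrained solution by running further episodes. We find the exact price of omitting those episodes. Calvo-Fullana et al. (2024) show that a Lagrangian optimizer need not be feasible, and repair this by updating multipliers during execution. Recent results with function approximation rely on linear or low-rank structure (Lin et al., 2026; Liu et al., 2026; Zhou et al., 2026).

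**Offline and value-aware RL.** Under concentrability, the error of fitted value iteration is linear in the inherent Bellman error (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Models that only predict values are studied by Ayoub et al. (2020) and Grimm et al. (2020). Offline constrained methods make further assumptions on policy value functions or density ratios (Le et al., 2019; Hong et al., 2024; Ko et al., 2025). We know of no earlier upper or lower bound on the rate without such assumptions. Our way of hiding a model from logged data is adapted from Foster et al. (2022) and Jia et al. (2024).

**Selections from convex sets.** Our algorithms use classical tools:

- Farthest points as exposed points (Straszewicz, 1935).
- Steiner points, whose Lipschitz constant of order $\sqrt k$ is optimal among selections (Przesławski and Yost, 1989). We localize them by Gaussian smoothing (Duchi et al., 2012).
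- Set-valued Bellman equations and promised continuation values (Abreu et al., 1990; Barrett and Narayanan, 2008).
- Minimum-distance estimation (Yatracos, 1985).

### 1.2 Notations

Let $k\ge2$, and number the coordinates of $\mathbb R^k$ from $0$. The norm $\|\cdot\|$ is the $\ell_q$ norm with $q\in\{2,\infty\}$, and $\|\cdot\|_*$ is its dual. The case $q=2$ is that of Li et al., and $q=\infty$ models many separate constraints. Put

$$D=k^{1/2-1/q},\qquad \kappa=D\sqrt k,\qquad \omega(\epsilon)=\min\{\sqrt{\kappa\epsilon},\ \epsilon^{1/(q+1)}\}.$$

Then $\|x\|_2\le D\|x\|$ and $\|x\|_2\le\|x\|_*\le D^2\|x\|$. A standard Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|_*^2\le\kappa^2$. The letters $c,c'$ and the symbol $\lesssim$ refer to positive absolute constants.

## 2 Background

This section defines the control problem and the information given to the agent.

### 2.1 MDP Setting

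An MDP has horizon $H$, a fixed initial state $s_1$, finite action sets $\mathcal A_h$, and unknown transition kernels $\mathcal P_h$. We take the state space to be finite to avoid measurability questions. No bound depends on its size. Policies may be randomized and may depend on the history.

The agent knows features $\psi_h(s,a)\in\mathbb R^k$. Every sum of features over consecutive steps has norm at most $1$. The embedding of a policy and the set of all embeddings are

$$\Psi^\pi=\mathbb E_\pi\sum_{h=1}^H\psi_h(s_h,a_h),\qquad \mathcal V=\{\Psi^\pi\}.$$

The set $\mathcal V$ is compact and convex. The embedding of Li et al. is the case $k=dH$ in which $\psi_h$ occupies the $h$-th block, after rescaling.

### 2.2 Constrained Convex MDP

Let $f$ and $g$ be convex and $1$-Lipschitz. We assume feasibility and define

$$f_{\rm opt}=\min\{f(x):x\in\mathcal V,\ g(x)\le0\},\qquad \mathrm{Loss}(\pi)=\max\{f(\Psi^\pi)-f_{\rm opt},\ g(\Psi^\pi),\ 0\}.$$

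The loss never exceeds $2$. For the uniform mixture of $T$ episodes, $T\cdot\mathrm{Loss}$ is the larger of the positive parts of the regret and violation of Li et al. Their Slater constant is $\Gamma=(f(\Psi^{\pi'})-f_{\rm opt})/|g(\Psi^{\pi'})|$ for a strictly feasible policy $\pi'$.

### 2.3 Accuracy for Linear Costs

Duality produces the costs $\theta\cdot\psi_h$ with $\theta\in\mathbb R^k$. In any model, their optimal action values have the following form.

**Definition 1 (Value Function).** A value function at step $h$ is a map $F_h(s,a,\theta)=\min_{x\in K_h(s,a)}\theta\cdot x$, where each $K_h(s,a)$ is a nonempty compact convex subset of the unit ball.

Given $F=(F_h)_{h\le H}$, let

$$V_h(s,\theta)=\min_aF_h(s,a,\theta),\qquad K_h(s)=\mathrm{conv}\bigcup_aK_h(s,a),\qquad \hat{\mathcal V}=K_1(s_1),$$

with $V_{H+1}=0$. A policy is *greedy for $\theta$* if it always minimizes $F_h(s_h,\cdot,\theta)$. The Bellman backup and residual are

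$$(\mathcal T_hF_{h+1})(s,a,\theta)=\theta\cdot\psi_h(s,a)+\mathbb E_{s'\sim\mathcal P_h(\cdot|s,a)}V_{h+1}(s',\theta),\qquad \Delta_h=F_h-\mathcal T_hF_{h+1}.$$

For a function $G$ of $\theta$, write $|G|_\infty=\sup_{\|\theta\|_*\le1}|G(\theta)|$.

**Definition 2 (Scalar Accuracy).** The sequence $F$ is $\epsilon$-accurate if $\mathbb E_\pi\sum_h|\Delta_h(s_h,a_h,\cdot)|_\infty\le\epsilon$ for every policy $\pi$.

Scalar accuracy does not by itself make a convergent dual method safe.

**Example 3 (Failure at the Optimal Multiplier).** Let $H=2$, $\psi_1=0$, $f(x)=x_0$ and $g(x)=x_1$. At step 2, let $\psi_2(b,a)=\frac13(-(1+\epsilon b)a,\ a)$ for a state $b\in\{0,1\}$ and an action $a=\pm1$. The fitted model moves to $b=0$, while the true one moves to $b=1$. The fitted values are $\epsilon$-accurate, and the fitted optimal multiplier is $1$. Every policy greedy for $\theta=(1,\gamma)$ with $|\gamma-1|<\epsilon$ has true violation $1/3$.

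We also allow $F$ to be learned from data.

**Assumption 4 (Logged Data).** For each $h<H$, the agent has $n$ i.i.d. transitions $(s_i,a_i,s_i')$ with $(s_i,a_i)\sim\nu_h$. Every policy's visitation measure at step $h$ is at most $C\nu_h$. The agent knows classes $\mathcal F_h$ of at most $N$ value functions, with $\mathcal F_H=\{\theta\cdot\psi_H\}$. The inherent Bellman errors

$$\epsilon_h=\max_{F'\in\mathcal F_{h+1}}\ \min_{F\in\mathcal F_h}\ \max_{s,a}\ |(F-\mathcal T_hF')(s,a,\cdot)|_\infty$$

satisfy $\sum_{h<H}\epsilon_h\le\epsilon$. The bounds $C$ and $\epsilon>0$ are known.

We speak of *transition data* if the samples of different steps are independent, and of *trajectory data* if they come from $n$ independent episodes. A finite class of transition kernels containing the true ones, as in Li et al., induces value classes with every $\epsilon_h=0$. Note that one member of $\mathcal F_h$ describes all linear costs at once. Corollary 15 covers solvers that treat each cost separately.

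## 3 Main Algorithm

We first reduce the C²MDP to reaching one target point, and then give two ways to reach it. We make no claim about running time.

### 3.1 Reformulation: Reaching a Target

**Lemma 5 (Value Difference).** For every $\pi$ and $\theta$,

$$\theta\cdot\Psi^\pi\ \ge\ V_1(s_1,\theta)-\mathbb E_\pi\sum_h\Delta_h(s_h,a_h,\theta),\tag{1}$$

with equality if $\pi$ is greedy for $\theta$. If $F$ is $\epsilon$-accurate, then $\mathcal V$ and $\hat{\mathcal V}$ are within Hausdorff distance $\epsilon$, and greedy policies are $2\epsilon\|\theta\|_*$-optimal.

*Proof.* Use $\theta\cdot\psi_h=F_h-\Delta_h-\mathbb EV_{h+1}$ and $F_h\ge V_h$, and sum over $h$. This gives (1) and its equality case. Hence $\min_{x\in\mathcal V}\theta\cdot x$ and the cost of a greedy policy both lie within $\epsilon\|\theta\|_*$ of $\min_{x\in\hat{\mathcal V}}\theta\cdot x$. ∎

Embeddings are gradients, so we measure residuals by their difference quotients at a scale $\eta\in(0,1)$:

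$$|G|_\eta=\sup_{(\theta,\theta')\ne0}\frac{G(\theta)-G(\theta')}{\|\theta-\theta'\|_*+\eta(\|\theta\|_*+\|\theta'\|_*)}.\tag{2}$$

For positively homogeneous $G$ we have $|G|_\infty/2\le|G|_\eta\le|G|_\infty/\eta$. Also, $|G|_\eta$ is at most the Lipschitz constant of $G$. The algorithms take a number $\rho$ such that

$$\mathbb E_\pi\sum_h|\Delta_h(s_h,a_h,\cdot)|_\eta\le\rho\quad\text{for all }\pi.\tag{3}$$

An $\epsilon$-accurate $F$ satisfies (3) with $\rho=\epsilon/\eta$. Conversely, (3) makes $F$ $2\rho$-accurate. Choose the target

$$y\in\arg\min\{f(x):x\in\hat{\mathcal V},\ g(x)\le2\rho\}.$$

By Lemma 5, some point of $\hat{\mathcal V}$ is within $2\rho$ of the true optimum. Therefore

$$\mathrm{Loss}(\pi)\le2\rho+\|\Psi^\pi-y\|.\tag{4}$$

### 3.2 Solution: Exposed Points and Promises

**Mixing at sharp costs.** The first method uses only costs whose minimizer is sharp.

**Lemma 6 (Exposed Point).** Let $K$ be compact and convex, $y\in K$, $u\in\mathbb R^k$ and $\tau>0$. Let $x_u$ minimize

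$$\varphi_u(x)=u\cdot(x-y)-\tfrac\tau2\|x-y\|_2^2$$

over $K$, and put $\theta_u=u-\tau(x_u-y)$. Then $\varphi_u(x_u)\le0$, and

$$\theta_u\cdot(x-x_u)\ge\tfrac\tau2\|x-x_u\|_2^2\quad\text{for all }x\in K.\tag{5}$$

*Proof.* We have $\varphi_u(y)=0$ and $\varphi_u(x)=\varphi_u(x_u)+\theta_u\cdot(x-x_u)-\frac\tau2\|x-x_u\|_2^2$. ∎

> **Algorithm 1: Exposed Mixture** (for $q=2$, with $\tau=\sqrt\eta/2$)
>
> 1. Apply Lemma 6 to $K=\hat{\mathcal V}$ and all unit vectors $u$.
> 2. Find a convex combination $\sum_{i=1}^{k+1}p_ix_{u_i}$ within $2\tau$ of $y$.
> 3. Draw $i\sim p$ and follow a policy greedy for $\theta_{u_i}$.

**Keeping a promise.** The second method carries the embedding that remains to be collected. It must divide this promise among the next states without knowing their probabilities, so it needs a rule that is linear in the value function. For Lipschitz $G$, define

$$\mathrm{St}_\theta[G]=\eta^{-1}\mathbb E[G(\theta+\eta\xi)\,\xi]=\mathbb E\,\nabla G(\theta+\eta\xi),\qquad \xi\sim\mathcal N(0,I_k).$$

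The next two lemmas are proved in Appendix C.

**Lemma 7 (Steiner Point).** If $G(\theta)=\min_{x\in K}\theta\cdot x$ with $K$ compact and convex, then $\mathrm{St}_\theta[G]\in K$. If $\|\theta\|_*\le2$ and $\eta\kappa\le1$, then $\|\mathrm{St}_\theta[G]\|\le4|G|_\eta$ for every Lipschitz $G$.

**Lemma 8 (Splitting a Promise).** Let $\tau D^2\le1/2$ and $y\in K_h(s)$. There is a finitely supported law of $(a,\theta)$, with $\|\theta\|_*\le2$, under which $y'=\mathrm{St}_\theta[F_h(s,a,\cdot)]$ satisfies

$$\|\mathbb Ey'-y\|\le\tfrac\tau2\,\mathbb E\|y'-y\|_2^2+2k\eta^2/\tau.$$

> **Algorithm 2: Promise Keeping** (with $\tau=2\eta\sqrt{Hk}/D$ and $y_1=y$)
>
> For $h=1,\dots,H$:
>
> 1. Draw $(a_h,\theta_h)$ from the law of Lemma 8 for $(s_h,y_h)$.
> 2. Play $a_h$ and observe $s_{h+1}$.
> 3. Set $y_{h+1}=\mathrm{St}_{\theta_h}[V_{h+1}(s_{h+1},\cdot)]$.

**Fitting from data.** Fix $F',F''\in\mathcal F_h$. For each $(s,a)$, choose $(\theta,\theta')$ attaining (2) for $(F'-F'')(s,a,\cdot)$. The corresponding quotient is a linear functional $\ell_{s,a}$ with $|\ell_{s,a}(G)|\le|G|_\eta$ for all $G$. Call $\ell=(\ell_{s,a})$ the *test* of the pair $(F',F'')$.

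> **Algorithm 3: Fitted Difference Quotients**
>
> For $h=H-1,\dots,1$:
>
> 1. From the data of step $h$, form $G_i(\theta)=\theta\cdot\psi_h(s_i,a_i)+V_{h+1}(s_i',\theta)$.
> 2. Choose $F_h\in\mathcal F_h$ to minimize $\max_\ell\big|\frac1n\sum_i\ell_{s_i,a_i}\big(F_h(s_i,a_i,\cdot)-G_i\big)\big|$, where $\ell$ ranges over all tests.

## 4 Theoretical Results

We state the two lower bounds, sketch their proofs, and then give the matching upper bounds.

### 4.1 Analysis of Arbitrary Learners

**Theorem 9.** Let $H\ge3$, $k\ge2$, $\epsilon\in(0,1/5]$ and $n\ge1$. There is a finite family of rank-two MDPs with common $\psi$, $f$, $g$ and $F$ such that:

1. $f$ is linear, $g$ is a maximum of at most $k-1$ coordinates, and $\Gamma\le4$.
2. $F$ is $\epsilon$-accurate in every member. Assumption 4 holds with $N=1$ and $C=6$, where $\nu_h$ is the visitation measure of the uniform policy.
3. Every learner that knows the family and receives transition data has, in some member,

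$$\mathbb E\,\mathrm{Loss}\ \ge\ c\min\{\omega(\epsilon),1/H\}.$$

The same holds for trajectory data if $H\ge c'\log(n/\epsilon)$.

### 4.2 Proof Sketch of Theorem 9

The full proof is in Appendix A. At the last step, the agent sees $b\in\{\pm1\}^m$ and chooses $a\in\{\pm1\}^m$. Constraint $j$ receives $ra_j$, and the cost is $-\frac rm\sum_j(1+\beta b_j)a_j$. In model $0$ the state $b$ is uniform. In model $j$ it has density $1+\beta b_j$.

For every policy, the cost in model $0$ is then exactly minus the average over $j$ of constraint $j$ in model $j$. The optimal cost in model $0$ is $-r\beta$, so some model has loss at least $r\beta/2$.

Optimal values change much less. Bit $j$ affects the cost by only $r\beta/m$, and its law changes by only $\beta$. Hence $\epsilon\approx r\beta^2/m$. Taking $r\approx m^{-1/q}$ and the largest $m<k$ that allows $\beta\le1$ gives $\omega(\epsilon)$. Earlier steps hide $j$ from the data.

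### 4.3 Analysis of Greedy Mixtures

**Theorem 10.** Let $\epsilon\in(0,1]$. There are two rank-two MDPs with $H=k=2$, two actions, and common features, with the following properties. The objective and the single constraint are linear, and $\Gamma\le4$. The optimal value function $F$ of the first MDP is $\epsilon$-accurate in the second. Every mixture of policies that are greedy under $F$ for nonzero costs has loss at least $c\,\epsilon^{1/3}$ in one of the two.

The theorem allows any dual update and any tie-breaking rule. In particular, VPDPO planning in the first MDP with nonzero costs has regret or violation at least $cT\epsilon^{1/3}$ in one of the two.

### 4.4 Proof Sketch of Theorem 10

The full proof is in Appendix B. At step 2, a greedy policy compares the state with a threshold. Spreading the threshold smoothly would average out small errors in the law of the state.

The first action prevents this. It selects one of two interleaved grids of spacing $2/M$, and the greedy choice always leaves the threshold in the middle half of a cell. The second MDP moves mass of order $1/M$ across the middle of every cell, while preserving the mean within the cell. The constraint then shifts by order $1/M$, whereas optimal values shift by order $1/M^3$.

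### 4.5 Matching Upper Bounds

**Theorem 11.** Suppose that (3) holds.

(a) If $q=2$, Algorithm 1 has loss at most $2\sqrt\eta+8\rho$.

(b) If $\eta\kappa\sqrt H\le1/8$, Algorithm 2 has loss at most $4\eta\kappa\sqrt H+10\rho$.

Consequently, from an $\epsilon$-accurate $F$ one can construct a policy with

$$\mathrm{Loss}\lesssim\min\{H^{1/4}\sqrt{\kappa\epsilon},\ \epsilon^{1/(q+1)}\}.$$

**Theorem 12.** Under Assumption 4, run Algorithm 3 and then Algorithm 1 or 2, with a suitable $\eta$. With probability at least $1-\delta$,

$$\mathrm{Loss}\lesssim\min\{H^{1/4}\sqrt{\kappa C\epsilon},\ (C\epsilon)^{1/(q+1)}\}+CH\sqrt{\frac{\log(2HN/\delta)}n}.$$

The proofs are in Appendices C and D. Neither uses Slater's condition. By Theorem 9, the dependence on $\epsilon$ and $k$ is optimal for fixed $H\ge3$ and $C\ge6$. Constraints therefore leave the rate $n^{-1/2}$ intact, but they change the exponent of the approximation error.

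### 4.6 Applications to Concrete Examples

Theorems 9 and 11 with $q=\infty$ give the answer for ordinary constrained MDPs.

**Corollary 13 (Many Constraints).** Fix $H\ge3$ and $\epsilon\le1/5$. For a linear objective and at most $m$ linear constraints, all bounded by $1$, the minimax loss given an $\epsilon$-accurate $F$ is $\Theta(\min\{\sqrt{m\epsilon},1\})$.

The last two corollaries are proved in Appendix E.

**Corollary 14 (Apprenticeship Learning).** The lower bound of Theorem 9 also holds with no constraint and $f(x)=\|x-y\|$, for a target $y$ that is exactly attainable in every member of the family.

**Corollary 15 (Black-Box Solvers).** Let $q=2$ and $\epsilon\le1$. Suppose a solver returns, for every unit $\theta$, an $\epsilon$-optimal policy and the optimal value up to $\epsilon$. From the values alone, one can choose a mixture of $k+1$ returned policies with loss $O(\epsilon^{1/3})$. For every $k\ge2$, no rule for mixing the returned policies guarantees a smaller order.

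## 5 Conclusion

We have determined what the double-duality reduction can guarantee from scalar accuracy alone. In Euclidean geometry, Bellman error $\epsilon$ becomes $\min\{k^{1/4}\epsilon^{1/2},\epsilon^{1/3}\}$, and it becomes $\epsilon^{1/3}$ for methods that mix greedy policies. The factor $H^{1/4}$ in the square-root bound is not matched by our lower bound. We have also not optimized the dependence on $C$ or addressed computation.

## Appendix A. Proof of Theorem 9

**Parameters.** Reading $q/(q+1)$ as $1$ when $q=\infty$, set

$$m=\min\{k-1,\lfloor(5\epsilon)^{-q/(q+1)}\rfloor\},\qquad r=\frac{m^{-1/q}}5,\qquad \beta=\min\Big\{\frac12\sqrt{\frac{m\epsilon}r},\ \frac1{4Hr}\Big\}.$$

We have $m\epsilon/r=5m^{1+1/q}\epsilon\le1$ and $m\ge\frac12\min\{k,(5\epsilon)^{-q/(q+1)}\}$. Hence

$$\beta\le\tfrac12,\qquad r\beta^2/m\le\epsilon,\qquad r\beta\ge c\min\{\omega(\epsilon),1/H\}.\tag{6}$$

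Only coordinates $0,\dots,m$ are used. Let $f(x)=x_0$ and $g(x)=\max_{1\le j\le m}x_j$.

**The family.** Let $L$ be a large integer. For $2\le h\le H-1$, there is one state for each pair $(z,l)\in\{\pm1\}\times\{1,\dots,L\}$. We call $z$ its sign and $l$ its index. The state itself is the name $\varpi_h(z,l)$, where $\varpi_h$ is a bijection onto $\{1,\dots,2L\}$. The initial state has sign $+1$. A member of the family is specified by the bijections and by $j\in\{0,\dots,m\}$.

- At steps $h\le H-2$, the actions are *keep*, *flip* and *redraw*. They respectively preserve the sign, reverse it, and replace it by a uniform sign. The next index is uniform. Flip and redraw add $2r\beta$ to coordinate $0$, and keep has feature zero.
- At step $H-1$ there is one action, with feature zero. The next state is $b\in\{\pm1\}^m$. It is uniform if $j=0$. If $j\ge1$, it has density $1+z\beta b_j$ with respect to the uniform law, where $z$ is the current sign.
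- At step $H$, the action is $a\in\{\pm1\}^m$, and

$$\psi_H(b,a)=r\Big(-\frac1m\sum_{i=1}^m(1+\beta b_i)a_i,\ a_1,\dots,a_m\Big).$$

We have $\|\psi_H\|\le\sqrt5/5$, and the earlier features sum to at most $1/2$ in norm. So the normalization holds. At each step, all transition laws are mixtures of two fixed laws, so the rank is at most two.

Always keeping and then playing $a=(-1,\dots,-1)$ gives $g=-r$ and $f\le2r$. Since $f_{\rm opt}\ge-2r$, we get $\Gamma\le4$.

Under the uniform policy, the sign is uniform from step 2 on. Every state-action pair at steps $2,\dots,H-1$ thus has probability at least $1/(6L)$, while no policy gives it more than $1/L$. The ratio at step 1 is at most $3$. So $C=6$ is valid.

**Accuracy.** Let $F$ be the optimal value function for $j=0$. Before step $H$ it does not depend on the state, and so it does not depend on the bijections. In every member, its residual vanishes except possibly at step $H-1$. We have

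$$V_H(b,\theta)=-r\sum_{i=1}^m\Big|\theta_i-\frac{\theta_0}m(1+\beta b_i)\Big|.$$

Reversing $b_j$ changes this by at most $2r\beta|\theta_0|/m$. Writing $\mathbb E_b$ for the uniform average, we obtain

$$|\Delta_{H-1}|=\beta\,\big|\mathbb E_b[b_jV_H(b,\theta)]\big|\le r\beta^2|\theta_0|/m\le\epsilon\|\theta\|_*.$$

This proves claims 1 and 2.

**The data hide $j$.** Draw the bijections uniformly, generate the data, run the learner, and run its output for one test episode. Write $\mathbb E_j$ for expectation in this experiment. All indices can be drawn in advance, independently and uniformly.

Let $\mathcal E$ be the event that, at each step, the indices in the data and the test episode are distinct. For trajectory data, let $\mathcal E$ also require that every logged episode contains a redraw. The probability of $\mathcal E$ does not depend on $j$, and

$$\mathbb P(\mathcal E^c)\le H(2n+1)^2/L+n(2/3)^{H-2}.$$

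The last term is absent for transition data. Take $L$ large. By (6) and, for trajectory data, the condition on $H$, we obtain $\mathbb P(\mathcal E^c)\le r\beta/8$.

Reveal the bijections only as states are met. On $\mathcal E$, no pair $(z,l)$ is met twice at the same step. Each new name is therefore uniform among the unused names, whatever its sign. Each logged $b$ is emitted from a state whose sign is uniform and independent of everything else recorded. Averaging over that sign makes $b$ uniform. Thus, conditionally on $\mathcal E$, the following have a joint law that does not depend on $j$: the data, the output policy, and the test episode through step $H-1$ together with its signs.

**The loss.** Condition on those variables. Let $z$ be the test episode's sign at step $H-1$, and let $p$ be the cost paid so far. Let $\bar a(b)\in[-1,1]^m$ be the mean last action in state $b$. Define

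$$X_0=p-\frac rm\sum_{i=1}^m\mathbb E_b[(1+\beta b_i)\bar a_i(b)],\qquad X_j=r\,\mathbb E_b[(1+z\beta b_j)\bar a_j(b)]\quad(j\ge1).$$

These variables lie in $[-1,1]$. The output policy $\pi$ satisfies $\mathbb E_j\Psi_j^\pi=\mathbb E_jX_j$ for $j=0,\dots,m$. Moreover,

$$X_0+\frac1m\sum_{j=1}^mX_j=p-(1-z)\frac{r\beta}m\sum_{j=1}^m\mathbb E_b[b_j\bar a_j(b)]\ge0,$$

because $z=-1$ forces $p\ge2r\beta$. Using the common law on $\mathcal E$,

$$\mathbb E_0\Psi_0^\pi+\frac1m\sum_{j=1}^m\mathbb E_j\Psi_j^\pi\ge-2\,\mathbb P(\mathcal E^c)\ge-\frac{r\beta}4.\tag{7}$$

For $j=0$, always keeping and then playing $a=b$ is feasible and costs $-r\beta$. Hence $\mathrm{Loss}\ge\Psi_0^\pi+r\beta$ for $j=0$, and $\mathrm{Loss}\ge\Psi_j^\pi$ for $j\ge1$. By (7), some $j$ and some choice of bijections give expected loss at least $3r\beta/8$. Now apply (6). ∎

## Appendix B. Proof of Theorem 10

**The first MDP.** Let $M$ be the least multiple of $4$ with $M\ge\max\{12,\epsilon^{-1/3}\}$. Put $r=1/3$, $\beta=9/M$ and $w=1/(16M)$. Let $f(x)=x_0$ and $g(x)=x_1$. At step 2, the state is a number $b\in[-1,1]$, the action is $a=\pm1$, and

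$$\psi_2(b,a)=r\big(-(1+\beta b)a,\ a\big).$$

Divide $[-1,1]$ into $M$ equal intervals. Let $B_0$ be the set of their endpoints and $B_1$ the set of their midpoints. The first action is $e\in\{0,1\}$.

- Action $1$ has feature zero and leads to a uniform point of $B_1$.
- Action $0$ has feature $(r\beta/(2M^2),0)$. It leads to $B_0$, with mass $1/(2M)$ at each of $\pm1$ and mass $1/M$ at every other point.

For $\theta_0>0$, put $t=(\theta_1-\theta_0)/(\beta\theta_0)$. The greedy action at step 2 is $\mathrm{sign}(b-t)$, and $V_2(b,\theta)=-r\beta\theta_0|b-t|$.

On $[-1,1]$, the function $t\mapsto\mathbb E|b-t|$ is piecewise linear. Under action $1$, its pieces are the tangents of $(1+t^2)/2$ at the points of $B_0$. Under action $0$, they are the chords between those points. Including the first feature, we get

$$F_1(s_1,e,\theta)=-\frac{r\beta\theta_0}2\Big(1+t^2-\mathrm{dist}(t,B_{1-e})^2\Big),\qquad |t|\le1.\tag{8}$$

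The distances from $t$ to the two grids sum to $1/M$. So a greedy first action satisfies

$$\mathrm{dist}(t,B_e)\ge1/(2M).\tag{9}$$

At $\theta=(1,1)$, equation (8) shows that $\Psi_0^\pi+\Psi_1^\pi\ge-r\beta/2$ for all $\pi$. The policy $e=1$, $a=\mathrm{sign}(b)$ attains equality with $\Psi_1^\pi=0$. Thus $f_{\rm opt}=-r\beta/2$.

**The second MDP.** For each $e$ and each pair of adjacent points $b^-<b^+$ of $B_e$, move mass $w$ from $b^-$ and mass $7w$ from $b^+$ to the point

$$b^\circ=(b^-+7b^+)/8=b^+-1/(4M).$$

No point loses more than $8w=1/(2M)$, so the result is a probability law.

Each move preserves the mean. The function $V_2(\cdot,\theta)$ is $r\beta|\theta_0|$-Lipschitz and has at most one kink, so at most one move changes its expectation. Therefore

$$|\Delta_1|\le r\beta|\theta_0|\Big(w\cdot\frac7{4M}+7w\cdot\frac1{4M}\Big)\le\frac{|\theta_0|}{M^3}\le\epsilon\|\theta\|_*.$$

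Both MDPs satisfy the normalization. The policy $e=1$, $a=-1$ shows that $\Gamma\le4$ in both.

**The loss.** Write $\Psi$ and $\tilde\Psi$ for embeddings in the first and second MDP. Consider the suboptimality in the first plus the violation in the second:

$$Z(\pi)=\big[\Psi_0^\pi+\Psi_1^\pi+r\beta/2\big]+\big[\tilde\Psi_1^\pi-\Psi_1^\pi\big].$$

The first bracket is always nonnegative. Let $\pi$ be greedy for some $\theta\ne0$. By linearity we may fix its first action $e$. Its mean second action $\bar a(b)$ is monotone in $b$. The second bracket equals

$$r\sum_{(b^-,b^+)}\Big[w\big(\bar a(b^\circ)-\bar a(b^-)\big)-7w\big(\bar a(b^+)-\bar a(b^\circ)\big)\Big].\tag{10}$$

*Case 1: $\theta_0>0$ and $|t|\le1/2$.* By (9), $t$ lies strictly between $b^-$ and $b^\circ$ for one pair. So (10) equals $2rw$, and $Z(\pi)\ge r/(8M)$.

*Case 2: all other $\theta$.* We claim that $\mathbb E[ab]\le3/8$ in the first MDP, where $\mathbb Eb=0$. If $\theta_0\le0$, then $\bar a$ is nonincreasing and $\mathbb E[ab]\le0$. If $\theta_0>0$ and $t>1/2$, then

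$$\mathbb E[ab]=\mathbb E[(a+1)b]\le2\,\mathbb E[b\,\mathbf 1\{b>1/2\}]\le3/8.$$

The case $t<-1/2$ is symmetric. The first bracket is thus at least $r\beta(1/2-3/8)=9r/(8M)$. By monotonicity, (10) is at least $-14rw=-7r/(8M)$. Hence $Z(\pi)\ge r/(4M)$.

Since $Z$ is affine, every mixture of greedy policies has $Z\ge r/(8M)$. One of its two losses is therefore at least $r/(16M)\ge c\,\epsilon^{1/3}$. ∎

## Appendix C. Proof of Theorem 11

### C.1 Proof of Lemma 7

Wherever $G(\theta)=\min_{x\in K}\theta\cdot x$ is differentiable, its gradient is the minimizing point of $K$. This gives the first claim.

For the second, fix $v$ with $\|v\|_*=1$, so that $\|v\|_2\le1$. The reflection $\xi'=\xi-2(\xi\cdot v)v/\|v\|_2^2$ is again standard Gaussian, and $\xi'\cdot v=-\xi\cdot v$. Hence

$$v\cdot\mathrm{St}_\theta[G]=\frac1{2\eta}\mathbb E\big[(G(\theta+\eta\xi)-G(\theta+\eta\xi'))\,\xi\cdot v\big].$$

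By (2), the difference inside has absolute value at most

$$\eta|G|_\eta\Big(\frac{2|\xi\cdot v|}{\|v\|_2^2}+4+\eta\|\xi\|_*+\eta\|\xi'\|_*\Big).$$

Cauchy–Schwarz now gives $v\cdot\mathrm{St}_\theta[G]\le(1+2+\eta\kappa)|G|_\eta\le4|G|_\eta$. ∎

### C.2 Proof of Lemma 8

Fix $u$ with $\|u\|_*\le1$, and apply Lemma 6 to $K_h(s)$. Then $\|\theta_u\|_*\le1+2\tau D^2\le2$. By (5), $x_u$ is the unique minimizer of $\theta_u\cdot x$ over $K_h(s)$. It therefore lies in $K_h(s,a)$ for an action $a$ that is greedy for $\theta_u$.

Let $x$ minimize $(\theta_u+\eta\xi)\cdot x$ over $K_h(s,a)$. Comparing $x$ with $x_u$ and using (5),

$$\tfrac\tau2\|x-x_u\|_2^2\le\theta_u\cdot(x-x_u)\le\eta\|\xi\|_2\|x-x_u\|_2.$$

Thus $\theta_u\cdot(x-x_u)\le2\eta^2\|\xi\|_2^2/\tau$. The mean of $x$ is $y'=\mathrm{St}_{\theta_u}[F_h(s,a,\cdot)]$. Since $\varphi_u$ is concave with gradient $\theta_u$ at $x_u$,

$$u\cdot(y'-y)-\tfrac\tau2\|y'-y\|_2^2\le\varphi_u(x_u)+\theta_u\cdot(y'-x_u)\le2k\eta^2/\tau.$$

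As $(a,\theta)$ varies with $\|\theta\|_*\le2$, the pairs $(y'-y,\|y'-y\|_2^2)$ form a compact set. Apply the minimax theorem to its convex hull and the dual unit ball. This yields one finitely supported law under which the last bound holds in expectation for all $u$. Maximizing over $u$ proves the lemma. ∎

### C.3 Proof of Part (a)

Since $\varphi_u(x_u)\le0$, we have $u\cdot(x_u-y)\le2\tau$ for every unit $u$. The set of all minimizers $x_u$ is compact. By separation, its convex hull contains a point within $2\tau$ of $y$. Carathéodory's theorem then gives the combination required by Algorithm 1.

Let $\pi$ be greedy for $\theta_u$, and let $v$ be a unit vector. Put $\theta'=\theta_u+\eta v$, so that $\|\theta_u\|\le2$ and $\|\theta'\|\le3$. By (5),

$$V_1(s_1,\theta_u)=\theta_u\cdot x_u,\qquad V_1(s_1,\theta')\ge\theta'\cdot x_u+\min_{z\ge0}\big(\tfrac\tau2z^2-\eta z\big)=\theta'\cdot x_u-\frac{\eta^2}{2\tau}.$$

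Subtract the equality (1) at $\theta_u$ from the inequality (1) at $\theta'$. For this pair the denominator in (2) is at most $6\eta$, so

$$\eta\,v\cdot(\Psi^\pi-x_u)\ge-\frac{\eta^2}{2\tau}-6\eta\rho.$$

As $v$ is arbitrary, $\|\Psi^\pi-x_u\|\le\sqrt\eta+6\rho$. The mixture's embedding is therefore within $2\sqrt\eta+6\rho$ of $y$. Now use (4).

### C.4 Proof of Part (b)

Here $\tau D^2=2\eta\kappa\sqrt H\le1/4$. Lemma 7 gives $y_h\in K_h(s_h)$ at every step, so Algorithm 2 is well defined. Also $y_{H+1}=0$. Put

$$y_h'=\mathrm{St}_{\theta_h}[F_h(s_h,a_h,\cdot)],\qquad Y_h=\sum_{i<h}\psi_i+y_h,\qquad Y_h'=\sum_{i<h}\psi_i+y_h'.$$

Let $d_h$ be the conditional mean of $Y_h'-Y_h$ just before $(a_h,\theta_h)$ is drawn. Let $d_h'$ be the conditional mean of $Y_{h+1}-Y_h'$ just after that draw. By linearity of $\mathrm{St}$,

$$d_h'=-\mathrm{St}_{\theta_h}[\Delta_h(s_h,a_h,\cdot)].$$

Define

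$$R=\mathbb E\sum_h(\|d_h\|+\|d_h'\|),\qquad J=\mathbb E\sum_h\|y_h'-y_h\|_2^2.$$

Since $Y_1=y$ and $\mathbb EY_{H+1}=\Psi^\pi$, we have $\|\Psi^\pi-y\|\le R$. Lemmas 7 and 8 give

$$R\le\tfrac\tau2J+2Hk\eta^2/\tau+4\rho.\tag{11}$$

To bound $J$, expand the squared Euclidean norm along the sequence $Y_1,Y_1',Y_2,\dots,Y_{H+1}$. All these vectors have dual norm at most $2D^2$. Therefore

$$D^2\ge\mathbb E\|Y_{H+1}\|_2^2\ge J+2\,\mathbb E\sum_h(Y_h\cdot d_h+Y_h'\cdot d_h')\ge J-4D^2R.$$

Substituting into (11) and using $\tau D^2\le1/4$,

$$R\le\tau D^2+4Hk\eta^2/\tau+8\rho=4\eta\kappa\sqrt H+8\rho.$$

Together with (4), this proves (b).

For the final claim of the theorem, set $\rho=\epsilon/\eta$. Take $\eta=\epsilon^{2/3}$ in (a) and $\eta=(\epsilon/(\kappa\sqrt H))^{1/2}$ in (b). If either choice is outside its allowed range, the corresponding bound follows from $\mathrm{Loss}\le2$. So does the bound $\epsilon^{1/(q+1)}=1$ for $q=\infty$. ∎

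## Appendix D. Proof of Theorem 12

Fix $h$, $F_{h+1}\in\mathcal F_{h+1}$, $F\in\mathcal F_h$ and a test $\ell$. Each function $F(s_i,a_i,\cdot)-G_i$ is $3$-Lipschitz. The summands in Algorithm 3 are therefore i.i.d. in $[-3,3]$, with mean $\mathbb E_{\nu_h}\ell(F-\mathcal T_hF_{h+1})$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these averages are within

$$\zeta=\sqrt{18\log(2HN^4/\delta)/n}$$

of their means. This step does not need independence across $h$. We work on this event.

Let $F_h$ and $F_{h+1}$ be the algorithm's choices. Let $F^\circ\in\mathcal F_h$ be the best approximation to $\mathcal T_hF_{h+1}$, so that $|F^\circ-\mathcal T_hF_{h+1}|_\eta\le\epsilon_h/\eta$ at every $(s,a)$. The empirical criterion of $F^\circ$, and hence that of $F_h$, is at most $\epsilon_h/\eta+\zeta$. For the test $\ell$ of the pair $(F_h,F^\circ)$,

$$\mathbb E_{\nu_h}|F_h-F^\circ|_\eta=\mathbb E_{\nu_h}\ell(F_h-\mathcal T_hF_{h+1})+\mathbb E_{\nu_h}\ell(\mathcal T_hF_{h+1}-F^\circ)\le2\epsilon_h/\eta+2\zeta.$$

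The triangle inequality gives $\mathbb E_{\nu_h}|\Delta_h|_\eta\le3\epsilon_h/\eta+2\zeta$. Since $\Delta_H=0$, concentrability gives (3) with

$$\rho=C(3\epsilon/\eta+2H\zeta).$$

Apply Theorem 11, choosing $\eta$ as at the end of Appendix C with $C\epsilon$ in place of $\epsilon$. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 14.** Use the family of Appendix A with $y=(-r\beta/2,0,\dots,0)$.

To see that $y$ is attainable, always keep and play $a_i=b_i$ for $i\ne j$. If $j\ge1$, draw $a_j$ with mean $(b_j-\beta)/(1+\beta)$. Coordinates $1,\dots,m$ of the embedding vanish. Coordinate $0$ is at most $-r\beta(1-\beta)\le-r\beta/2$. Mixing with a uniform last action, whose embedding is zero, attains $y$.

The distance to $y$ is at least $\Psi_0^\pi+r\beta/2$, and it is at least $\Psi_j^\pi$ for each $j\ge1$. By (7), its expectation is at least $r\beta/8$ in some member. ∎

**Corollary 15.** Choose a compact convex subset $\hat{\mathcal V}$ of the unit ball whose minima in all unit directions are within $\epsilon$ of the returned values. Such a set exists because $\mathcal V$ qualifies, and it is within Hausdorff distance $2\epsilon$ of $\mathcal V$.

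Choose $y$ as in Section 3.1 with $\rho=\epsilon$, so that (4) holds. Run Algorithm 1 with $\tau=\epsilon^{1/3}/4$, using the returned policy $\pi$ for $\theta_u/\|\theta_u\|$. Here $1/2\le\|\theta_u\|\le2$.

Let $x$ be the point of $\hat{\mathcal V}$ nearest to $\Psi^\pi$. Then $\theta_u\cdot(x-x_u)\le5\epsilon\|\theta_u\|\le10\epsilon$. By (5),

$$\|\Psi^\pi-x_u\|\le2\epsilon+\sqrt{20\epsilon/\tau}.$$

Hence the mixture has loss $O(\epsilon^{1/3})$.

For the converse, take the two MDPs of Theorem 10 with accuracy $\epsilon/2$, padded with zero coordinates. By Lemma 5, the values of $F$ and its greedy policies are valid answers of the solver in both. Theorem 10 applies to every mixture of these policies. ∎
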